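\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\umed}{u_{\mathrm{med}}}

\title{\bf The Frobenius Norm Bounds the Bit-Exact Recovery Time of Certified LSTMs under Stochastic Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long does a long short-term memory (LSTM) network with fixed-point states take to forget an anomalous input exactly? We study a layer of $n$ cells that satisfies the usual spectral-norm condition for incremental stability, with a margin for rounding. Its states are rounded stochastically to a grid of step $\Delta$, with a shared seed. We prove that the expected recovery time is at most $C\log(2/\Delta)+C\log(2n)\exp(CF)$, where $F$ is a weighted sum of the squared \emph{Frobenius} norms of the recurrent matrices and $C$ depends only on the certified rate. The exponent has the right order. For dense weights and an anomaly that disturbs the last bits of many cells, recovery takes $\exp(\Omega(F))$ steps with high probability, at every word length. For generic input weights, noisy inputs and fine grids, the upper bound also holds under round-to-nearest, as does the lower bound for random networks after a pulse of one grid step.
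\end{abstract}

\section{Introduction}
\subsection{Background}
An LSTM carries a state, so a short anomaly in its input can affect its predictions long afterwards. Yoshihara et al.~\cite{Y} measure this effect by the \emph{recovery time} $T_R(e)$: the time after which the output stays within $e$ of the output of an undisturbed run. They bound it by $O(\log(1/e))$ whenever a $2\times2$ matrix, built from the spectral norms of the recurrent weights, has spectral radius below one. Their definition admits $e=0$, but their bound does not cover it. They set exact convergence aside on the ground that rounding makes a positive tolerance adequate.

Rounding is also what makes $e=0$ meaningful. On an embedded device the state takes finitely many values, and two runs can become identical. This is the relevant event when replicas of a controller are compared bit by bit. One might expect contraction to bring the runs within a grid step of each other, and rounding to merge them soon after. We show that this fails for wide dense networks, and we identify the norm responsible.

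\subsection{Objective}
We consider LSTMs that pass the stability test of~\cite{Y} and store their states in fixed point. We ask three questions.
\begin{itemize}
\item Which function of the weights bounds $T_R(0)$?
\item Is this bound attained, and up to which tolerance?
\item Can a change of implementation make exact recovery fast?
\end{itemize}

\subsection{Contribution}
Unless stated otherwise, the results concern one certified layer under stochastic rounding with a shared seed.

\paragraph{Theoretical Contributions}
\begin{itemize}
\item An upper bound that is exponential in $F$ and only logarithmic in the width, with no structural assumption on the weights (Theorem~\ref{thm:upper}).
\item A lower bound with an exponent of the same order, for every layer satisfying a checkable density condition and every anomaly that disturbs enough last bits (Theorem~\ref{thm:lower}). Random networks satisfy the hypotheses (Corollary~\ref{cor:random}).
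\item A comparison with round-to-nearest for generic input weights, noisy inputs and small $\Delta$ (Theorem~\ref{thm:rn}).
\end{itemize}

\paragraph{Practical Contributions}
\begin{itemize}
\item A data-independent index $F$ for exact recovery, and a rounding schedule that removes the exponential factor at a cost of about $\log_2n$ bits (Section~\ref{sec:proposal}).
\end{itemize}

\section{Related Work}
\subsection{Stability of Gated Networks}
Sufficient conditions for contraction or incremental input-to-state stability ($\delta$ISS) of LSTMs appear in~\cite{MH,Terzi,Bonassi}. The paper~\cite{Y} refines the invariant set and derives the recovery time bound. Other gated units are treated in~\cite{DeCarli}. These conditions concern exact arithmetic.

\subsection{Stable Dynamics under Rounding}
The closest result is in~\cite{SRGD}, on stochastically rounded gradient descent for quadratic objectives in dimension $d$. There the minimizer is hit in $O(\log d)$ steps if the entrywise absolute value of the iteration matrix is a uniform contraction. A Haar-random rotation of the Hessian raises the time to $\exp(\Omega(d))$. Thus the existence of a logarithmic and an exponential regime is known for linear iterations.

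Our bounds give the order of the exponent throughout the range between these regimes, for dense weights. They also apply to nonlinear, input-driven dynamics with deterministic weights. To our knowledge, an upper bound by the Frobenius norm is new even for linear iterations.

The lower bound rests on the fact that rounding turns a root-mean-square discrepancy $\delta\ll\Delta$ into one of order $\sqrt{\delta\Delta}$. This square-root law is described heuristically in~\cite[Appendix B.3]{Cot}.

\subsection{Quantization in Other Recurrent Systems}
Dither has long been used to suppress limit cycles in digital filters~\cite{Liu}. The spreading of perturbations in quantized reservoirs is studied in~\cite{SBL}, the merging of noisy chaotic trajectories by roundoff in~\cite{Longa}, and absorption in rounded dynamics driven by Gaussian matrices in~\cite{Avelin}.

\section{Preliminary}
\subsection{Notation}
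We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Absolute values, floors and inequalities act entrywise. The sigmoid is $\sigma$, and $\phi=\tanh$. The distance from $z\in\R$ to the nearest integer is $\psi(z)$. The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line.

\subsection{LSTM Network with Rounded States}
The state is $s=(c,h)\in\R^n\times\R^n$, and all inputs lie in $[-x_{\max},x_{\max}]^{n_x}$. For $*\in\{f,i,c,o\}$ put
\[
z_*=W_*x+U_*h+b_*,\qquad G(s,x)=\sigma(z_f)\odot c+\sigma(z_i)\odot\phi(z_c).
\]
Let $1/\Delta$ be a positive integer and $\rd(v;\xi)=\Delta\lfloor v/\Delta+\xi\rfloor$. The network is
\begin{align*}
c(t+1)&=\rd\bigl(G(s(t),x(t));\,\xi(t)\bigr),\\
h(t+1)&=\rd\bigl(\sigma(z_o(t))\odot\phi(c(t+1));\,\xi'(t)\bigr),\qquad y(t)=U_yh(t)+b_y .
\end{align*}
Only the stored states are rounded. Under \emph{stochastic rounding} (SR), the entries of all $\xi(t),\xi'(t)$ are independent, uniform on $[0,1)$, and independent of the inputs. Under \emph{round-to-nearest} (RN), they equal $1/2$.

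\subsection{Stability}
Given $\eta,\Delta_0\in(0,1]$, define
\begin{align*}
\bar\sigma_*&=\sigma\bigl(\|(x_{\max}|W_*|\mathbf1+\eta|U_*|\mathbf1+b_*)_+\|_\infty\bigr)\in[\tfrac12,1)\qquad(*=f,i,o),\\
\bar\phi_c&=\phi\bigl(\|x_{\max}|W_c|\mathbf1+\eta|U_c|\mathbf1+|b_c|\|_\infty\bigr),\qquad
\bar c=\frac{\bar\sigma_i\bar\phi_c+\Delta_0}{1-\bar\sigma_f}.
\end{align*}
We require
\begin{equation}\label{eq:adm}
\min\{1,\ \bar\sigma_o\phi(\bar c)+\Delta_0\}\le\eta,
\end{equation}
which always holds for $\eta=1$. Rounding moves an entry by at most $\Delta$, and $\pm1$ are grid points. Hence $\mathcal S=\{\|c\|_\infty\le\bar c,\ \|h\|_\infty\le\eta\}$ is invariant for every $\Delta\le\Delta_0$. We assume throughout that $\Delta\le\Delta_0$ and that initial states are grid points of $\mathcal S$.

\begin{definition}[Certified Layer]
Let $V_f=\frac14\bar c\,U_f$, $V_i=\frac14\bar\phi_cU_i$, $V_c=\bar\sigma_iU_c$, $V_o=\frac14\phi(\bar c)U_o$ and $\alpha=\|V_f\|+\|V_i\|+\|V_c\|$. Put
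\[
A=\begin{bmatrix}\bar\sigma_f&\alpha\\ \bar\sigma_o\bar\sigma_f&\bar\sigma_o\alpha+\|V_o\|\end{bmatrix},
\qquad F=\sum_{*\in\{f,i,c,o\}}\|V_*\|_F^2 .
\]
The layer is \emph{$r$-certified} if the spectral radius satisfies $\rho(A)\le r<1$.
\end{definition}

This is the condition of~\cite{Y} with a margin for rounding. Indeed, the left side of~\eqref{eq:adm} is a nondecreasing function of $\eta$, so its $k$-th iterate from $\eta=1$ satisfies~\eqref{eq:adm}. For this choice, $A$ tends to the matrix $A_s(k)$ of~\cite{Y} as $\Delta_0\to0$. Every layer with $\rho(A_s(k))<r$ is therefore $r$-certified for small $\Delta_0$.

\subsection{Recovery Time}
Let $x(t)=\widehat x(t)$ for $t\ge t_0\ge1$. We run the network on both inputs from the same state, and mark the second run by a hat. Both runs use the same $\xi,\xi'$, so any difference between them is caused by the anomaly. Following~\cite{Y}, for $e\ge0$ let
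\[
T_R(e)=\min\{t\ge t_0:\|y(t')-\widehat y(t')\|\le e\text{ for all }t'\ge t\}-t_0,
\]
with $\min\emptyset=\infty$. We measure differences in grid steps:
\[
p=\frac{c-\widehat c}{\Delta}\in\mathbb Z^n,\qquad q=\frac{h-\widehat h}{\Delta}\in\mathbb Z^n,\qquad
a=\frac{G(s,x)-G(\widehat s,\widehat x)}{\Delta}.
\]
Once $p=q=0$ at a time $t\ge t_0$, the runs agree forever.

\section{Upper Bound of Recovery Time}
In this section the constants depend only on $r$. Contraction alone works down to a tolerance of order $\sqrt n\,\Delta\|U_y\|$.

\begin{proposition}[Recovery above the Rounding Level]\label{prop:floor}
For an $r$-certified layer under SR or RN, we have $\|p(t)\|+\|q(t)\|\le C\sqrt n$ for all $t\ge t_0+C\log(2/\Delta)$. Hence $T_R(e)\le C\log(2/\Delta)$ for $e\ge C\sqrt n\,\Delta\|U_y\|$.
\end{proposition}

Below this level, the Frobenius norm enters.

\begin{theorem}[Upper Bound of Exact Recovery Time]\label{thm:upper}
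For an $r$-certified layer under SR, any inputs and any $u\ge1$,
\[
\Prob\bigl(T_R(0)>C\log(2/\Delta)+Cu\log(2n)\exp(CF)\bigr)\le\exp(-u).
\]
In particular, $\E\,T_R(0)\le C\log(2/\Delta)+C\log(2n)\exp(CF)$. The same bounds hold for the time until the two states coincide.
\end{theorem}

\begin{proof}[Proof sketch]
We change the law of the rounding so that the runs merge in $O(\log(2n))$ steps. Cells with heavy outgoing weights are forbidden to enlarge their difference by more than a factor close to one. The other cells round freely, and their errors largely cancel. As the difference shrinks, more cells are constrained. The total relative entropy of this change is $O(F)$.
\end{proof}
Both statements are proved in Appendix~\ref{app:upper}.

\begin{remark}\label{rem:upper}
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item Exact recovery takes logarithmic time if $F=O(1)$, and polynomial time if $F=O(\log n)$.
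\item For several certified layers, the bounds on the expectation add. Once the lower layers have merged, the next one receives a common input that is independent of its own rounding variables.
\item The proof also covers the chain in which $p(t+1)$ is a stochastic rounding of $(\Lambda+U)p(t)$, where $\Lambda$ is diagonal and $\|\Lambda\|+\|U\|\le r$. Take $q=p$, $\bar\sigma_f=\|\Lambda\|$, $\bar\sigma_o=1$, $V_c=U$ and the other $V_*$ zero. From $p(0)\neq0$, the expected time to hit $0$ is at most $C\log(2n\|p(0)\|)\exp(C\|U\|_F^2)$.
\item Suppose that $\rho(A)\le r$ still holds when each $V_*$ is replaced by $|V_*|$. Taking expectations in~\eqref{eq:lip} then gives a logarithmic time whatever $F$ is, as in~\cite{SRGD}. Diagonal weights are an example, so a converse needs a density assumption.
\end{enumerate}
\end{remark}

\section{Lower Bound of Recovery Time}
\begin{definition}[Dense Layer]
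Let $n\ge3$ and $0<g\le1\le B$. The layer is \emph{$(g,B)$-dense} if:
\begin{enumerate}
\item[(D1)] $\|W_*x+b_*\|_\infty\le B$ for all inputs $x$ and $*=i,c,o$;
\item[(D2)] $\|U_*\|\le g$ for $*=f,i,c,o$;
\item[(D3)] for every set $J$ of three columns, there are at least $7n/8$ rows $l$ for which $(U_c)_{l,J}\in\R^3$ has distance at least $g/(B\sqrt n)$ from the span of $(U_f)_{l,J}$ and $(U_i)_{l,J}$.
\end{enumerate}
\end{definition}

Condition (D3) says that the entries of $U_c$ are spread out and cannot be cancelled by the other gates.

An anomaly may be rounded away at once, so we need a measure of its effect. Let $\mathcal Y$ index the $\lceil n/2\rceil$ entries of largest absolute value in the first row of $U_y$, and let $\umed$ be the smallest of these absolute values. Define the \emph{damage}
\[
D(t)=\sum_{j\in\mathcal O(t)}\psi(a_j(t)),\qquad
\mathcal O(t)=\bigl\{j\in\mathcal Y:|(U_oh(t))_j|\le5,\ |(U_o\widehat h(t))_j|\le5\bigr\}.
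\]
By (D2), $\mathcal O(t)$ has at least $2n/5$ elements. Thus $D(t)$ is of order $n$ unless many of the $a_j(t)$ are close to integers.

\begin{theorem}[Lower Bound of Recovery Time]\label{thm:lower}
Consider an $r$-certified, $(g,B)$-dense layer with $\umed>0$ under SR. Then $\kappa g^2n\le F\le Cg^2n$. Conditionally on the inputs and on the states at time $t_0-1$, with probability at least $1-C\exp(-\kappa\min\{D(t_0-1),F\})$,
\[
T_R(e)\ge\exp(\kappa F)\qquad\text{for all }0\le e\le\kappa F\Delta\,\umed .
\]
The constants depend only on $r$ and $B$.
\end{theorem}

\begin{proof}[Proof sketch]
Damage of order $m$ leaves about $m$ last bits of $h$ undecided. Dense weights spread these independent choices over all cells, moving each $a_j$ by about $g\sqrt{m/n}$. The next damage is therefore at least of order $g\sqrt{nm}$, which is much larger than $m$ when $m\ll g^2n$. This step fails with probability $\exp(-\Omega(m))$.
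\end{proof}
The proof is in Appendix~\ref{app:lower}. A longer word reduces the size of the persistent error, but leaves the lower bound on its duration unchanged.

\section{Round-to-Nearest}
Sensor noise can play the role of the shared seed. We call an input \emph{noisy} if $x(t)=\bar x(t)+w(t)$, where $\bar x$ is deterministic and the $w(t)$ are independent with a common density. We call the input weights \emph{generic} if the $4n$ entries of the first columns of $W_f,W_i,W_c,W_o$ are linearly independent over $\mathbb Q$. A scalar input is allowed.

\begin{theorem}[Comparison of the Two Roundings]\label{thm:rn}
Fix an $r$-certified layer with generic input weights, and fix the noise density.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item Fix $R$ and $T$. Start from two states with $\|p(0)\|+\|q(0)\|\le R$. Let $x$ be noisy and $\widehat x(t)=x(t)-\Delta v(t)$, where $v$ is deterministic and $\|v(t)\|\le R$. As $\Delta\to0$, the total variation distance between the laws of $(p(t),q(t))_{t\le T}$ under RN and SR tends to $0$, uniformly in the initial states, $\bar x$ and $v$.
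\item For noisy inputs and all sufficiently small $\Delta$, Theorem~\ref{thm:upper} holds under RN, for any anomaly that is independent of the noise from time $t_0$ on.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
No nontrivial integer combination of the $2n$ exact updates is constant in $x$. Their positions within the grid intervals therefore become jointly uniform, as in classical quantization theory~\cite{WK}.
\end{proof}
The proof is in Appendix~\ref{app:rn}.

\section{Proposal}\label{sec:proposal}
\subsection{Estimate and Training}
\paragraph{Aim} Assess and control exact recovery from the weights alone.
\paragraph{Method} Report $F$ together with $\rho(A)$, and add a multiple of $F$ to the penalty of~\cite{Y}. This is a form of weight decay on the recurrent matrices. A bound on $\rho(A)$ alone allows $F$ to grow linearly with $n$.
\paragraph{Use case} Replicas that must agree bit by bit after a transient fault.

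\subsection{Implementation}
\paragraph{Aim} Obtain fast exact recovery when $F$ is large.
\paragraph{Method} Discard $\log_2n+O(1)$ low bits at regular intervals.

\begin{proposition}[Periodic Coarse Rounding]\label{prop:coarse}
Consider an $r$-certified layer under SR. Let $K\ge Cn$ be an integer dividing $1/\Delta$, with $K\Delta\le\Delta_0$. Use the grid step $K\Delta$ at every $N$-th update, where $N\ge C\log(2K)$. Then $\E\,T_R(0)\le C\log(2/\Delta)+CN$. The constants depend only on $r$.
\end{proposition}
The proof is in Appendix~\ref{app:upper}.

\paragraph{Use case} A trained model with a few bits of precision to spare.

\section{Example: Randomly Initialized LSTM}
Let $n_x=1$, $x_{\max}=1$, $s(0)=0$ and $0<g_0\le1/100$, and let the output be scalar. Draw all entries independently and uniformly from the following intervals.
\begin{center}
\begin{tabular}{cccc}
$W_*,\ b_*$&$U_i,\ U_c,\ U_o$&$U_f$&$U_y$\\ \hline
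$[-1,1]$&$[-g_0,g_0]/\sqrt n$&$[-g_0,g_0]/n$&$[-1,1]/\sqrt n$
\end{tabular}
\end{center}
The matrix $U_f$ is smaller because the certificate bounds the forget gate through row sums. The anomaly is a single pulse at time $0$, so $t_0=1$.

\begin{corollary}\label{cor:random}
There are absolute constants with the following property. Under SR, for any $\Delta$ and any fixed inputs with $|x(0)-\widehat x(0)|\ge\Delta$, with probability at least $1-C\exp(-\kappa g_0^2n)$ the layer is $0.97$-certified and
\begin{align*}
\exp(\kappa g_0^2n)\le T_R(e)&\le C\log(2/\Delta)+C\log(2n)\exp(Cg_0^2n)&&\text{for }0\le e\le\kappa g_0^2\sqrt n\,\Delta,\\
T_R(e)&\le C\log(2/\Delta)&&\text{for }e\ge C\sqrt n\,\Delta .
\end{align*}
The same holds under RN for a noisy input with $|x(0)|\le1/2$ and $\widehat x(0)=x(0)-\Delta$, once $\Delta$ is below a threshold depending on $n$, $g_0$ and the input law.
\end{corollary}

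The proof is in Appendix~\ref{app:random}. For fixed $g_0$, the recovery time changes from width-independent to exponential in the width as the tolerance crosses the scale $\sqrt n\,\Delta$.

\section{Discussion}
\begin{itemize}
\item The bounds match in the order of the exponent. We have not optimized the constants or run experiments, so we make no claim about the width at which the effect appears in trained models.
\item Under RN, the threshold on $\Delta$ is not explicit, and the lower bound is proved only for a pulse of one grid step. Errors in evaluating the activations, and quantized inputs, are outside that result.
\item For weights that are neither dense nor covered by Remark~\ref{rem:upper}(iv), Theorem~\ref{thm:upper} holds but need not be tight.
\end{itemize}

\appendix
\part*{Appendix}
\section{Proofs}
Besides the inequalities of Chernoff, Hoeffding and Khinchin, we use two standard facts. Their constants are absolute.

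First, let $\zeta_1,\dots,\zeta_n$ be independent and centered, and let $V$ be a matrix with columns $V_{\cdot j}$. Symmetrization and the contraction principle~\cite[Lemma 6.3 and Theorem 4.12]{LT} give, with independent random signs $\epsilon_j$,
\begin{equation}\label{eq:sym}
\E\sup_{\|v\|\le1}\sum_j|(V^\top v)_j|\,\zeta_j
\le C\,\E\Bigl\|\sum_j\epsilon_j|\zeta_j|V_{\cdot j}\Bigr\|
\le C\Bigl(\sum_j\|V_{\cdot j}\|^2\,\E\zeta_j^2\Bigr)^{1/2}.
\end{equation}

Second, let $X$ be a convex function of independent variables in $[-1,1]$, with Euclidean Lipschitz constant $b$. Talagrand's inequality~\cite{Tal} gives
\begin{equation}\label{eq:tal}
\Prob(|X-\E X|\ge u)\le C\exp(-\kappa u^2/b^2).
\end{equation}

\subsection{Proofs of Proposition~\ref{prop:floor}, Theorem~\ref{thm:upper} and Proposition~\ref{prop:coarse}}\label{app:upper}
Let $a'(t)$ be the difference of the hidden states before rounding:
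\[
a'(t)=\Delta^{-1}\bigl[\sigma(z_o(t))\odot\phi(c(t+1))-\sigma(\widehat z_o(t))\odot\phi(\widehat c(t+1))\bigr].
\]
The Lipschitz constants of $\sigma$ and $\phi$ are $1/4$ and $1$. Hence, when the inputs agree,
\begin{equation}\label{eq:lip}
|a(t)|\le\bar\sigma_f|p(t)|+\sum_{*=f,i,c}|V_*q(t)|,\qquad
|a'(t)|\le\bar\sigma_o|p(t+1)|+|V_oq(t)| .
\end{equation}
Under either rounding, $p_j(t+1)\in\{\lfloor a_j(t)\rfloor,\lceil a_j(t)\rceil\}$. Under SR and given the past, these entries are independent with means $a_j(t)$. Thus $|p_j(t+1)|$ has mean $|a_j(t)|$ and variance at most $|a_j(t)|$. The same holds for $q(t+1)$ and $a'(t)$, with $\xi(t)$ included in the past.

Fix $\lambda>1$ and $\theta_0<\theta<1$, depending only on $r$, with $\lambda^2r<\theta_0$. The diagonal entries of $A$ are at most $r$, and $\bar\sigma_o\ge1/2$. So all entries of $A$ are at most $2$, and $\bar c\le2/(1-r)$. The row vector $\ell=(1,1)(I-\lambda^2A/\theta_0)^{-1}$ then satisfies
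\begin{equation}\label{eq:ell}
1\le\ell_1,\ell_2\le C,\qquad\lambda^2\ell A\le\theta_0\ell .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Put $d_t=\ell_1\|p(t)\|+\ell_2\|q(t)\|$. Rounding changes each entry of a difference by at most one. So~\eqref{eq:lip} and~\eqref{eq:ell} give
\begin{equation}\label{eq:det}
d_{t+1}\le\theta_0d_t+C\sqrt n\qquad(t\ge t_0).
\end{equation}
The claims follow from $d_{t_0}\le C\sqrt n/\Delta$ and $y-\widehat y=\Delta U_yq$.
\end{proof}

The main step towards Theorem~\ref{thm:upper} is the following lemma.

\begin{lemma}[Probability of Merging]\label{lem:merge}
For $R\ge1$ there is an integer $T\le C\log(2nR)$ with the following property. From any two states with $\|p(0)\|+\|q(0)\|\le R$, under SR and any common input,
\[
\Prob\bigl(p(T)=q(T)=0\bigr)\ge\tfrac14\exp(-CF).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a schedule.} Put $F_j=\sum_*\|(V_*)_{\cdot j}\|^2$, so that $\sum_jF_j=F$. Order the cells so that $F_1\ge\dots\ge F_n$. Define
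\[
E_m=\Bigl(\sum_{j>m}F_j^2\Bigr)^{1/2},\qquad m(u)=\min\{m\ge0:E_m\le u\}.
\]
We use a form of Stechkin's inequality~\cite{Ste}:
\begin{equation}\label{eq:ste}
\int_0^\infty\sqrt{m(u)}\,du=\sum_{m=1}^n(\sqrt m-\sqrt{m-1})E_{m-1}\le F.
\end{equation}
To check it, note that the middle expression is a norm of the vector $(F_j)$. This vector is a nonnegative combination of indicators of intervals $\{1,\dots,N\}$. For such an indicator, $E_{m-1}\le\sqrt N$ if $m\le N$ and $E_{m-1}=0$ otherwise, so its norm is at most $N$.

Let $\tau_t=\max(\ell_1,\ell_2)R\,\theta^t$ and $m_t=m(\varepsilon\tau_t)$, where $\varepsilon=\varepsilon(r)$ is chosen in Step 4. Since $m(\cdot)$ is nonincreasing, \eqref{eq:ste} gives
\begin{equation}\label{eq:cost}
\sum_{t\ge0}\tau_t\sqrt{m_t}
\le\frac1{\varepsilon(1-\theta)}\sum_{t\ge0}\int_{\varepsilon\tau_{t+1}}^{\varepsilon\tau_t}\sqrt{m(u)}\,du
\le\frac F{\varepsilon(1-\theta)} .
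\end{equation}
Let $T$ be the first time at which $\sqrt n\,\tau_T\le1/2$.

\emph{Step 2: a change of law.} We define a law $\tP$ sequentially for $t<T$. For $j\le m_t$, draw $\xi_j(t)$ conditioned on $|p_j(t+1)|\le\lambda|a_j(t)|$. Then draw $\xi'_j(t)$ conditioned on $|q_j(t+1)|\le\lambda|a'_j(t)|$. The variables with $j>m_t$ are drawn as before, and different cells remain conditionally independent.

Let $\pi$ be the probability of the first conditioning event, given the past. Markov's inequality gives $\pi\ge1-1/\lambda$. Also $1-\pi\le|a_j(t)|$, since the event can fail only if $p_j(t+1)\ne0$. Hence $-\log\pi\le(1-\pi)/\pi\le C|a_j(t)|$. The second event is treated in the same way. By the chain rule, the relative entropy satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}(\tP\,\|\,\Prob)\le C\sum_{t<T}\sum_{j\le m_t}\tE\bigl(|a_j(t)|+|a'_j(t)|\bigr).
\end{equation}

\emph{Step 3: separating the noise.} For $j>m_t$ let
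\[
\zeta_j(t)=|p_j(t+1)|-|a_j(t)|,\qquad\zeta'_j(t)=|q_j(t+1)|-|a'_j(t)|,
\]
and let both vanish for $j\le m_t$. Under $\tP$ these vectors are conditionally centered, and
\[
|p(t+1)|\le\lambda|a(t)|+\zeta(t),\qquad|q(t+1)|\le\lambda|a'(t)|+\zeta'(t).
\]
Starting from $P(0)=|p(0)|$, $Q(0)=|q(0)|$ and $Z(0)=Z'(0)=0$, define
\begin{align*}
P(t+1)&=\lambda\bar\sigma_fP(t)+\lambda\sum_{*=f,i,c}|V_*q(t)|,&Z(t+1)&=\lambda\bar\sigma_fZ(t)+\zeta(t),\\
Q(t+1)&=\lambda\bar\sigma_oP(t+1)+\lambda|V_oq(t)|,&Z'(t+1)&=\lambda\bar\sigma_oZ(t+1)+\zeta'(t).
\end{align*}
By~\eqref{eq:lip} and induction, $|p|\le P+Z$ and $|q|\le Q+Z'$ at all times. The vectors $Z,Z'$ have mean zero. Using~\eqref{eq:lip} again, we get $\tE|a(t)|\le\tE P(t+1)$ and $\tE|a'(t)|\le\tE Q(t+1)$. With $\mu_t=\ell_1\tE\|P(t)\|+\ell_2\tE\|Q(t)\|$, this yields
\begin{equation}\label{eq:mean}
\bigl\|\tE|a(t)|\bigr\|+\bigl\|\tE|a'(t)|\bigr\|\le\mu_{t+1}.
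\end{equation}

\emph{Step 4: $\mu_t\le\tau_t$ for $t\le T$.} Put
\[
\Gamma_*(z)=\sup_{\|v\|\le1}\sum_j|(V_*^\top v)_j|\,z_j,\qquad\Gamma=\sum_*\Gamma_* .
\]
These functions are nonnegative, subadditive and positively homogeneous. From $|q|\le Q+Z'$ we get $\|V_*q\|\le\|V_*\|\|Q\|+\Gamma_*(Z')$. Inserting this into the recursions for $P,Q$ and using~\eqref{eq:ell}, we obtain
\begin{equation}\label{eq:mu}
\mu_{t+1}\le\theta_0\mu_t+C\,\tE\,\Gamma(Z'(t)).
\end{equation}

We have $\mu_0\le\tau_0$. Suppose that $\mu_{t'}\le\tau_{t'}$ for all $t'\le t$. For $t'<t$, apply~\eqref{eq:sym} conditionally on the past. Then the Jensen and Cauchy--Schwarz inequalities and~\eqref{eq:mean} give
\[
\tE\,\Gamma(\zeta(t'))\le C\Bigl(\sum_{j>m_{t'}}F_j\,\tE|a_j(t')|\Bigr)^{1/2}
\le C(E_{m_{t'}}\mu_{t'+1})^{1/2}\le C\sqrt\varepsilon\,\tau_{t'} .
\]
The same bound holds for $\zeta'(t')$. For $t\ge1$,
\[
Z'(t)=\zeta'(t-1)+\lambda\bar\sigma_o\sum_{t'<t}(\lambda\bar\sigma_f)^{t-1-t'}\zeta(t'),
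\]
and $\lambda\bar\sigma_f\le\theta_0<\theta$. Hence $\tE\,\Gamma(Z'(t))\le C\sqrt\varepsilon\,\tau_t$, which is also true for $t=0$. Now~\eqref{eq:mu} gives $\mu_{t+1}\le(\theta_0+C\sqrt\varepsilon)\tau_t$, with $C$ independent of $\varepsilon$. We choose $\varepsilon$ so that $\theta_0+C\sqrt\varepsilon\le\theta$. This closes the induction.

\emph{Step 5: conclusion.} Let $\mathcal E=\{p(T)=q(T)=0\}$. Since $p$ and $q$ are integer vectors,
\[
\tP(\mathcal E^c)\le\tE\bigl(\|p(T)\|_1+\|q(T)\|_1\bigr)\le\sum_j\tE\bigl(P_j(T)+Q_j(T)\bigr)\le\sqrt n\,\mu_T\le\tfrac12 .
\]
By \eqref{eq:kl}, \eqref{eq:mean} and \eqref{eq:cost}, $\mathrm{KL}(\tP\,\|\,\Prob)\le C\sum_t\sqrt{m_t}\,\tau_t\le CF$. The data processing inequality gives $\mathrm{KL}(\tP\,\|\,\Prob)\ge\tP(\mathcal E)\log(1/\Prob(\mathcal E))-\log2$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:floor}, Lemma~\ref{lem:merge} applies with $R=C\sqrt n$ at every time after $t_0+C\log(2/\Delta)$. Divide these times into blocks of length $T\le C\log(2n)$. Given the past, the runs agree at the end of a block with probability at least $\frac14\exp(-CF)$. So they still differ after $\lceil4u\exp(CF)\rceil$ blocks with probability at most $\exp(-u)$.
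\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
At a coarse update, \eqref{eq:det} holds with $CK\sqrt n$ in place of $C\sqrt n$. Consider a coarse update at a time $t\ge t_0+C\log(2/\Delta)$. Summing~\eqref{eq:det} gives $d_t\le C\sqrt n(1+K\theta_0^{N-1})\le C\sqrt n$. The new cell states differ with probability at most $\|a(t)\|_1/K\le Cn/K$. If they agree, the new hidden states differ with probability at most $\|V_oq(t)\|_1/K\le Cn/K$. For $K/n$ large enough, each such update merges the runs with probability at least $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Here the constants depend only on $r$ and $B$. Put $\beta=\sigma(-B-5)\,\phi'(2/(1-r))$. We call $(c_j,\widehat c_j,h_j,\widehat h_j)(t+1)$ the \emph{outcome} of cell $j$. In the next two lemmas we condition on the states at time $t$, so the outcomes of different cells are independent. Neither lemma requires the inputs to agree.

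\begin{lemma}[An Undecided Bit]\label{lem:bit}
Let $j\in\mathcal O(t)$ and $\psi(a_j(t))>0$. Then cell $j$ has two outcomes, each of probability at least $\beta\psi(a_j(t))/8$, that differ by $\Delta$ in one of $h_j,\widehat h_j$ and agree in the other three entries.
\end{lemma}

\begin{proof}
Let $v,\widehat v$ be real with $\psi(v-\widehat v)>0$. As $\xi$ runs through $[0,1)$, the pair $(\lfloor v+\xi\rfloor,\lfloor\widehat v+\xi\rfloor)$ takes at most three values: neither, one or both entries have been raised. The middle value has probability $|\{v\}-\{\widehat v\}|$. Both this number and its complement are at least $\psi(v-\widehat v)$. So there are two values, each of probability at least $\psi(v-\widehat v)/2$, that differ by one unit in exactly one entry.

Apply this to the rounding of $(c_j,\widehat c_j)$. The two resulting values of $a'_j(t)$ differ by an output gate times a difference quotient of $\phi$ on $[-\bar c,\bar c]$. By (D1) and the definition of $\mathcal O(t)$, this product lies in $[\beta,1-\beta]$. Hence one of the two values has $\psi(a'_j(t))\ge\beta/2$. Given that value, apply the first paragraph to the rounding of $(h_j,\widehat h_j)$.
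\end{proof}

\begin{lemma}[Growth of the Damage]\label{lem:grow}
Let $L=16/\beta$. There are $\varepsilon,\kappa_1\in(0,1)$ and $C_1$ with the following property. If $m$ is a positive multiple of $3$ with $m\le\varepsilon g^2n$ and $D(t)\ge Lm$, then
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item $\Prob(D(t+1)<2Lm)\le C_1\exp(-\kappa_1m)$;
\item $\Prob\bigl(\|y(t+1)-\widehat y(t+1)\|\ge m'\Delta\,\umed/2\bigr)\ge2^{-m'-1}$ for every integer $1\le m'\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bit}, we may sample each cell $j\in\mathcal O(t)$ as follows. With probability $\beta\psi(a_j(t))/4$ it is declared \emph{free}, and a fair coin chooses between its two special outcomes. Otherwise its outcome is drawn from the remaining part of its law.

The expected number of free cells is at least $4m$. By Chernoff's bound there are at least $2m$ of them, except with probability $\exp(-m/2)\le1/2$. In that case some set $J$ of $m$ free cells has all its coins acting on the same run, say the first. We condition on everything except these $m$ coins. Then $c(t+1)$ and $\widehat s(t+1)$ are fixed, and
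\[
h(t+1)=h^0+\Delta\chi,\qquad\chi\text{ uniform on }\{0,1\}^J .
\]

For (ii), fix all but $m'$ of the coins. Since $J\subset\mathcal Y$, the extreme values of the first entry of $y-\widehat y$ differ by at least $m'\Delta\,\umed$. One of them has absolute value at least half of this, and it occurs with probability at least $2^{-m'}$.

For (i), let $M=\Lambda_fU_f+\Lambda_iU_i+\Lambda_cU_c$ be the derivative of $G(c(t+1),\cdot,x(t+1))$ at $h^0$. The $\Lambda_*$ are diagonal and bounded by $C$, so $\|M\|\le Cg$. The diagonal of $\Lambda_c$ is $\sigma(z_i)\odot\phi'(z_c)$. Each entry of $G$ has bounded second derivatives in $(z_f,z_i,z_c)$. So, for a fixed vector $a^0$,
\begin{equation}\label{eq:taylor}
\|a(t+1)-a^0-M\chi\|_1\le C\Delta\sum_*\|U_*\chi\|^2\le Cm .
\end{equation}

Let $I$ be the set of $l\in\mathcal Y$ at which all four vectors $U_ih^0$, $U_ch^0$, $U_oh^0$, $U_o\widehat h(t+1)$ have absolute value at most $4$. Each vector has squared norm at most $n$, so $|I|\ge n/2-4n/16=n/4$. On $I$ the diagonal of $\Lambda_c$ is at least $\sigma(-B-4)\phi'(B+4)$. An index $l\in I$ can lie outside $\mathcal O(t+1)$ only if $|(U_o\chi)_l|>1$, which holds for at most $m$ indices. Since $\psi$ is $1$-Lipschitz and at most $1/2$, \eqref{eq:taylor} gives
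\begin{equation}\label{eq:DS}
D(t+1)\ge S(\chi)-C_2m,\qquad S(\chi)=\sum_{l\in I}\psi\bigl(a^0_l+(M\chi)_l\bigr).
\end{equation}

Let $\chi'$ be an independent copy of $\chi$, and put $X=\sum_{l\in I}|(M(\chi-\chi'))_l|$. The function $\psi$ is even and subadditive, and $\psi(z)\ge|z|-2z^2$ for all real $z$. Therefore
\begin{equation}\label{eq:SS}
S(\chi)+S(\chi')\ge X-2\|M(\chi-\chi')\|^2\ge X-C_3m .
\end{equation}

Split $J$ into triples $J_1,\dots,J_{m/3}$. By (D3), each triple $J_k$ has at least $n/8$ rows $l\in I$ with $\|M_{l,J_k}\|\ge\kappa g/\sqrt n$. The Khinchin and Cauchy--Schwarz inequalities give
\[
\E X\ge\kappa\sum_{l\in I}\|M_{l,J}\|
\ge\frac\kappa{\sqrt m}\sum_k\sum_{l\in I}\|M_{l,J_k}\|\ge2\kappa_2\,g\sqrt{nm}.
\]
As a function of $\chi-\chi'$, $X$ is convex with Lipschitz constant at most $Cg\sqrt n$. By~\eqref{eq:tal}, except with probability $C\exp(-\kappa m)$,
\[
X\ge\kappa_2\,g\sqrt{nm}\ge\kappa_2m/\sqrt\varepsilon .
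\]
Choose $\varepsilon$ so that $\kappa_2/\sqrt\varepsilon\ge C_3+2(2L+C_2)$. By~\eqref{eq:SS} and independence,
\[
\Prob\bigl(S(\chi)<(2L+C_2)m\bigr)^2\le C\exp(-\kappa m).
\]
Together with~\eqref{eq:DS}, this proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition (D2) gives $F\le Cg^2n$. Applying (D3) to $\lfloor n/3\rfloor$ disjoint triples gives $F\ge\frac14\|U_c\|_F^2\ge\kappa g^2n$.

We may assume that $\min\{D(t_0-1),F\}$ exceeds a large constant, since otherwise the probability bound is trivial. Among the numbers $3\cdot2^k$ with $k\ge0$, let $m_*$ be the largest not exceeding $\varepsilon g^2n$, and let $m_0$ be the largest not exceeding $\min\{D(t_0-1)/L,m_*\}$. Apply Lemma~\ref{lem:grow}(i) with $m=m_0,2m_0,\dots$. Except with probability $C\exp(-\kappa_1m_0)$, we get $D(t_1)\ge Lm_*$ at the time $t_1=t_0-1+\log_2(m_*/m_0)$.

Let $H=\lceil\exp(\kappa_1m_*/2)\rceil$. By (i) and a union bound, $D(t)\ge Lm_*$ then persists until time $t_1+2H$, except with probability $C\exp(-\kappa_1m_*/2)$.

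Let $m'=\lfloor\kappa_1m_*/4\rfloor$. Consider the event that, for every $t$ with $t_1+H\le t<t_1+2H$, both $D(t)\ge Lm_*$ and $\|y(t+1)-\widehat y(t+1)\|<m'\Delta\,\umed/2$. By (ii), its probability is at most
\[
(1-2^{-m'-1})^H\le\exp\bigl(-\tfrac12\exp(\kappa_1m_*/4)\bigr).
\]
Outside these three exceptional events, $T_R(e)\ge H$ for all $e<m'\Delta\,\umed/2$. Finally, $m_*$ and $m'$ are at least $\kappa F$, and $m_0\ge\kappa\min\{D(t_0-1),F\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rn}}\label{app:rn}
\begin{lemma}[Equidistribution]\label{lem:equi}
Let $\varphi(\vartheta,x)$ be real analytic on $\R^{d'}\times\R^d$. Suppose that it is nonconstant in $x$ for every $\vartheta$ in a compact set $\Theta$. Then for every $\varrho\in L^1(\R^d)$,
\[
\int\exp\bigl(2\pi\mathrm i\,\nu\varphi(\vartheta,x)\bigr)\varrho(x)\,dx\to0\quad\text{as }|\nu|\to\infty,\text{ uniformly on }\Theta .
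\]
\end{lemma}

\begin{proof}
It suffices to consider sequences with $\vartheta\to\vartheta_0$. By analyticity, the open set $\{\nabla_x\varphi(\vartheta_0,\cdot)\ne0\}$ has full measure. Approximate $\varrho$ in $L^1$ by a smooth function with compact support in this set. For that function and $\vartheta$ near $\vartheta_0$, one integration by parts bounds the integral by $O(1/|\nu|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rn}]
Write $G'(s,x)=\sigma(z_o)\odot\phi(G(s,x))$ for the exact update of $h$.

\emph{Step 1: no integer relations.} Fix $s$ and a nonzero $(k,k')\in\mathbb Z^{2n}$. We show that $\varphi=k\cdot G+k'\cdot G'$ is nonconstant in $x$.

Let $x=(\tau,0,\dots,0)$, and let $\gamma_1,\dots,\gamma_{4n}$ be the absolute values of the entries in the first columns of the $W_*$. The $l$-th of the $4n$ activations is a nonconstant analytic function of $u_l=\exp(-\gamma_l\tau)$ near $u_l=0$. So for large $\tau$ we have $\varphi=\Phi(u_1,\dots,u_{4n})$, where $\Phi$ is a convergent power series.

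As the $u_l$ vary independently, the activations fill a box, and $\varphi$ is not constant on that box. Indeed, if some $k'_j\ne0$, it depends on the $j$-th output gate. If $k'=0$ and $k_j\ne0$, it depends on $\phi(z_c)_j$. So $\Phi$ is nonconstant. By genericity, distinct monomials in the $u_l$ decay at distinct exponential rates in $\tau$. The slowest nonconstant monomial of $\Phi$ therefore dominates $\varphi-\Phi(0)$ as $\tau\to\infty$. Hence $\varphi$ is nonconstant.

\emph{Step 2: one update.} Let $\Delta\to0$ along a sequence on which $(p,q)$ is fixed and $s,\bar x,v$ converge. The densities of $x$ then converge in $L^1$. Write $s^+,p^+,q^+$ for the updated quantities. Let $\omega$ and $\omega'$ be the fractional parts of $G/\Delta+\xi$ and $\sigma(z_o)\odot\phi(c^+)/\Delta+\xi'$ in the first run. Then
\begin{equation}\label{eq:frac}
p^+=-\lfloor\omega-a\rfloor,\qquad q^+=-\lfloor\omega'-a'\rfloor .
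\end{equation}

Under SR, $(\omega,\omega')$ is uniform on $[0,1)^{2n}$ and independent of $x$. Under RN, we have $c^+=G+\Delta(\frac12-\omega)$, so
\[
\omega'\equiv G'/\Delta+\sigma(z_o)\odot\phi'(G)\odot(\tfrac12-\omega)+\tfrac12+O(\Delta)\pmod 1 .
\]
By Step 1, Lemma~\ref{lem:equi} and Weyl's criterion, $(G,G')/\Delta$ modulo $1$ is asymptotically uniform and independent of $x$. Shifting the second component by a function of $(x,\omega)$ preserves the limit law, and the shift is continuous almost everywhere. So $(x,\omega,\omega')$ has the same limit law under both roundings.

By Taylor's formula, $a$ and $a'$ converge to continuous functions of $x$ and $(x,p^+)$ that do not depend on the rounding. Also $s^+=(G,G')+O(\Delta)$. The discontinuities in~\eqref{eq:frac} have probability zero in the limit. Hence $(s^+,p^+,q^+)$ has the same limit law under RN and SR. This law depends only on $(p,q)$ and the limits of $s,\bar x,v$.

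\emph{Step 3: iteration.} Fix a path of $(p,q)$ of length $T$. We claim that its probability has a common limit under RN and SR whenever the initial state, $\bar x$ and $v$ converge, and that this limit depends only on their limits. This follows by induction on $T$. Condition on the first update, realize the convergence in Step 2 almost surely by Skorokhod's theorem, and use bounded convergence.

Since $G$ and $G'$ are Lipschitz on bounded sets, all possible paths lie in a finite set independent of $\Delta$. The initial states, $\bar x$ and $v$ range over bounded sets. Passing to convergent subsequences gives the uniform statement (i).

For (ii), apply (i) with $v=0$, $R=C\sqrt n$ and the $T$ of Lemma~\ref{lem:merge}. For small $\Delta$, each block in the proof of Theorem~\ref{thm:upper} then succeeds under RN with conditional probability at least $\frac18\exp(-CF)$. The rest of that proof is unchanged.
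\end{proof}

\subsection{Proof of Corollary~\ref{cor:random}}\label{app:random}
We may assume that $n$ is large. Each event below fails with probability at most $C\exp(-\kappa n)$.

\emph{Certificate.} An $n\times n$ matrix with independent symmetric entries in $[-1,1]$ has expected norm at most $\sqrt{\pi/2}\cdot2\sqrt n$. This follows by comparison with a Gaussian matrix~\cite[Section 4.2]{LT}, \cite[Theorem 7.3.1]{Ver}. By~\eqref{eq:tal}, the norms of $U_i,U_c,U_o$ are at most $3g_0$. All row and column sums of $|U_f|$ are at most $g_0$, so $\|U_f\|\le g_0$.

Take $\eta=\Delta_0=1$. Then $\bar\sigma_f\le\sigma(2.01)<0.882$ and $\bar c<17$. The eigenvalues of $A$ are real and $\det A\ge0$, so
\[
\rho(A)\le\operatorname{tr}A\le0.882+\bigl(\tfrac{17}4+\tfrac34+3+\tfrac34\bigr)g_0<0.97 .
\]

\emph{Density.} Take $g=3g_0$ and $B=100$, so that (D1) and (D2) hold. Condition on $U_f$ and $U_i$. For a row $l$ and a triple $J$, choose a unit vector orthogonal to $(U_f)_{l,J}$ and $(U_i)_{l,J}$. One of its entries has absolute value at least $1/\sqrt3$. Its inner product with $(U_c)_{l,J}$ therefore has density at most $\sqrt{3n}/(2g_0)$. So the row violates the distance bound with probability at most $3\sqrt3/B<1/16$. Hoeffding's inequality and a union bound over the triples give (D3). Hoeffding's inequality also gives $\umed\ge1/(4\sqrt n)$, and $\|U_y\|\le1$ always holds.

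\emph{Damage.} Since $h(0)=0$, we have $\mathcal O(0)=\mathcal Y$, which is independent of the $W_*$ and $b_*$. The $a_j(0)$ are independent copies of $\nu\varphi$. Here $\nu=(x(0)-\widehat x(0))/\Delta$, and $\varphi$ is the divided difference of $x\mapsto\sigma(w_ix+b_i)\phi(w_cx+b_c)$ at the two inputs.

The function $\varphi$ is analytic in the two inputs and the four scalar weights. It is nonconstant in the weights, since it vanishes at $w_i=w_c=0$ and is positive at $w_i=0$, $w_c=1$. So $\E\psi(\nu\varphi)$ is positive and continuous in $\nu$ and the inputs for $|\nu|\ge1$. By Lemma~\ref{lem:equi} it tends uniformly to $1/4$ as $|\nu|\to\infty$. It is therefore bounded below by an absolute constant, and Hoeffding's inequality gives $D(0)\ge\kappa n$.

\emph{Conclusion.} The statements for SR follow from Theorem~\ref{thm:lower}, Theorem~\ref{thm:upper} with $u=1+g_0^2n$, and Proposition~\ref{prop:floor}.

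For RN, note that the input weights are almost surely generic. The proof of Theorem~\ref{thm:lower} finds a large value of $\|U_yq(t)\|$ at a late time $t$, within a horizon that is bounded independently of $\Delta$. By Theorem~\ref{thm:rn}(i) and bounded convergence over the weights, the probabilities of this event under RN and SR differ by $o(1)$ as $\Delta\to0$. The upper bounds follow from Theorem~\ref{thm:rn}(ii), Fatou's lemma and Proposition~\ref{prop:floor}. For small $\Delta$, the $o(1)$ terms are absorbed by doubling $C$. \qed

\end{document}
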